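# The Number of Base-Matroids Needed to Approximate a Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

The base-matroid $M_B$ keeps only those rank constraints of a matroid $M$ that are tight at a base $B$. We determine, in the worst case over matroids with $m$ elements, how many base-matroids are needed to recover $M$ within a factor $\alpha\ge2$ for all non-negative weights. Up to an additive $O(\log m)$, the logarithm of this number is $m/\alpha^{1+o(1)}$ for the regret of a given base. Up to a further factor $O(\log m)$, it is $m/\alpha^2$ for the optimal value when one base-matroid is used at a time, and $m/\alpha^3$ when they are intersected. The first and third bounds also govern arbitrary encodings and linear programming formulations. In particular, the $\ell_1$ inverse problem estimates the regret within a factor $m$, and no description of polynomial size guarantees better than $m/2^{O(\sqrt{\log m})}$. This lower bound rests on a new class of matroids, built from the subspaces of an exterior power.

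**Key words:** Matroids, Base-Matroids, Inverse Optimization, Extended Formulations

## 1 Introduction

We ask how much of a matroid can be recovered from its *base-matroids*. These were introduced by Dell'Amico, Maffioli and Malucelli [4], whose notation we follow. Standard facts on matroids can be found in [14].

The question comes from inverse optimization [1]. There are two natural measures of how far a target base $B$ is from being optimal. One is the *inverse distance*, the least $\ell_1$ change of the weights that makes $B$ optimal. The other is the *regret*, the optimal value minus the weight of $B$. It is shown in [4] that the inverse distance is exactly the regret of $B$ in the base-matroid $M_B$. The inverse problem thus replaces $M$, which may take exponentially many bits to describe, by a local model of polynomial size. We want to know what is lost, how quickly further base-matroids repair the loss, and whether some other model does better.

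Section 2 states the answers for every approximation factor $\alpha\geq 2$. Section 3 deals with the regret. There the bases near $B$ already give an almost optimal trade-off between size and accuracy. Section 4 deals with the optimal value, where intersecting base-matroids is much more effective than choosing among them. Section 5 extends the lower bounds to arbitrary descriptions.

The closest published work concerns compact approximations of submodular functions. For the rank function, Goemans, Harvey, Iwata and Mirrokni [6] obtain the factor $\sqrt{m+1}$ in polynomial size. Balcan and Harvey [2] show that descriptions of $N$ bits cannot beat a factor of order $m^{1/3}/\log N$. Their bound also applies to the regret, which on 0/1 weights is a non-negative submodular function; approximations of such functions are studied in [5]. Rothvoß [12] shows that exact formulations of matroid polytopes may need exponential size. In terms of the size $N$, and for $\log m\le\log N$, we find that the right factor is $(m/\log N)^{1-o(1)}$ for the regret and, up to logarithms, $(m/\log N)^{1/3}$ for the optimal value.

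## 2 Lists of base-matroids

Let $M$ be a matroid on $E$, with rank function $r$, closure $\sigma$, $m=|E|\ge2$ and $n=r(E)$. Weights $c\in\mathbb R^E$ are always non-negative, and $z(c)$ is the maximum weight of a base. We write $x(S)=\sum_{e\in S}x_e$, $\chi_S$ for the incidence vector of $S$, and $\log$ for the binary logarithm.

A base $A$ *saturates* $S$ if $|A\cap S|=r(S)$. Put

$$P_A=\{x\in[0,1]^E:\ x(\theta)\le r(\theta)\text{ for every closed set }\theta\text{ saturated by }A\},\qquad z_A(c)=\max_{x\in P_A}cx .$$

We use three results of [4, Theorems 3.1 and 3.3, Section 4].

* $P_A$ is the polytope of the independent sets of the base-matroid $M_A$.
* A set is independent in $M_A$ if and only if it can be mapped injectively into $A$, each element of $A$ going to itself and each other element to a member of its fundamental circuit.
* The inverse distance of $A$ is $z_A(c)-c(A)$.

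By the second result, $P_A$ is a projection of a bipartite matching polytope with $O(m^2)$ inequalities.

For a list $\mathcal L$ of bases let $Q_{\mathcal L}=\bigcap_{A\in\mathcal L}P_A$ and $z_{\mathcal L}(c)=\max\{cx:x\in Q_{\mathcal L}\}$. Clearly $z(c)\le z_{\mathcal L}(c)\le\min_{A\in\mathcal L}z_A(c)$.

**Definition 2.1** *For $i=1,2,3$, let $N_i(m,\alpha)$ be the least number such that every matroid on $m$ elements, with any target base $B$, has a list $\mathcal L$ of at most that many bases satisfying condition (i) below for all $c\ge0$:*

$$z_{\mathcal L}(c)-c(B)\le\alpha\,\big(z(c)-c(B)\big),\tag{1}$$
$$\min_{A\in\mathcal L}z_A(c)\le\alpha\,z(c),\tag{2}$$
$$z_{\mathcal L}(c)\le\alpha\,z(c).\tag{3}$$

**Theorem 2.1** *There is an absolute constant $C$ such that, for all $m\ge2$ and $\alpha\ge2$,*

$$\Lambda_1/m^2\le N_1(m,\alpha)\le(e\alpha)^{2m/\alpha},$$
$$2^{\lfloor m/(C\alpha^2)\rfloor}\le N_2(m,\alpha)\le m^{C(1+m/\alpha^2)},$$
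$$\Lambda_3/m^2\le N_3(m,\alpha)\le m^{C(1+m/\alpha^3)},$$

*where $\Lambda_1=2^{m/(\alpha\omega)}-2$ with $\omega=2^{C\sqrt{\log\alpha}}$, and $\Lambda_3=2^{m/(C\alpha^3)}-2$.*

Two of these lower bounds have nothing to do with the special form of base-matroids. An *encoding* assigns to $(M,B)$ a binary string from which a number $\tilde z(c)$ can be derived for every $c$, with unlimited computation. A *formulation* assigns to $(M,B)$ a system $Gx+G'y\le g$, with real coefficients and any number of variables $y$; in this case $\tilde z(c)$ is the maximum of $cx$. In both cases we require $\tilde z(c)\ge z(c)$.

**Theorem 2.2** *Let $i\in\{1,3\}$ and suppose that $\tilde z$ always satisfies (i) in place of $z_{\mathcal L}$. Then, for some matroid on $m$ elements, an encoding has at least $\Lambda_i$ bits, and a formulation has at least $\Lambda_i^{1/3}/C-m$ inequalities.*

The proofs occupy Sections 3 to 5. We first collect what they have in common.

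### 2.1 General properties

Define $h(S)=r(S)-|S\cap B|$, the regret of $B$ for the weights $\chi_S$.

**Property 2.1** *Order $E$ by non-increasing weight. There are $\lambda_S\ge0$, indexed by the prefixes $S$ of this order, such that $c=\sum\lambda_S\chi_S$, $z(c)=\sum\lambda_Sr(S)$ and $z(c)-c(B)=\sum\lambda_Sh(S)$.*

**Proof.** Take the differences of consecutive weights as coefficients. The greedy base saturates every prefix. □

**Property 2.2** *Every chain of sets is saturated by a common base. Every set $S$ is saturated by a base $A$ with $|A\setminus B|=h(S)$. If $A$ saturates $S$, then $x(S)\le r(S)$ on $P_A$.*

**Proof.** For the first statement, extend an independent set along the chain. For the second, extend $S\cap B$ to a base of $S$, and then to a base of $M$ using elements of $B$. For the third, note that $A$ also saturates $\sigma(S)$. □

The lower bounds for $N_1$ and $N_3$ come from families in which many values can be chosen independently.

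**Definition 2.2** *An $\alpha$-separated family of size $N$ for $r$ consists of sets $S_1,\dots,S_N\subseteq E$, a number $\tau$, and a matroid on $E$ for every $\Gamma\subseteq[N]$, in which $r(S_j)\le\tau$ for $j\in\Gamma$ and $r(S_j)>\alpha\tau$ for $j\notin\Gamma$. A family for $h$ is defined in the same way, with a base $B$ common to all the matroids.*

We shall use two standard estimates for a binomial variable of mean $\mu$. It is at least $y\ge6\mu$ with probability at most $2^{-y}$, and it is less than $\mu/2$ with probability at most $e^{-\mu/8}$.

## 3 The regret of a target base

The upper bound on $N_1$ is simple. Let $\mathcal L$ consist of the bases $A$ with $|A\setminus B|\le n/\alpha$. Each is determined by a set $A\triangle B$ of at most $2m/\alpha$ elements, so $|\mathcal L|\le(e\alpha)^{2m/\alpha}$.

Take $x\in Q_{\mathcal L}$ and $S\subseteq E$. If $h(S)\le n/\alpha$, Property 2.2 gives $x(S)-|S\cap B|\le h(S)$. Otherwise $x(S)\le x(E)\le n<\alpha h(S)$. Property 2.1 now yields (1). Since $h$ is an integer, the same argument shows that the list $\{B\}$ achieves the factor $n$. Hence

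$$\text{regret}\ \le\ \text{inverse distance}\ \le\ n\cdot\text{regret}.$$

The main result of this section shows that very little can be gained over this argument.

**Theorem 3.1** *For $m\ge2$ and $\alpha\ge2$ there is an $\alpha$-separated family for $h$ of size at least $\Lambda_1$.*

The proof is given in Section 3.2. It needs exponentially many sets that can have small regret while each omits nearly linearly many elements of $B$ and contains as many outside $B$. Such sets overlap heavily, so submodularity constrains all their iterated unions and intersections. We control these with a lattice of subspaces.

Three known ideas enter the construction. Defining a rank function as a minimum over a lattice is familiar from cyclic flats [3]. Replacing exact intersections by approximate ones follows Razborov's method of approximations [11]. Generic vectors in an exterior algebra were used for intersecting set systems by Lovász [9].

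### 3.1 Sets and subspaces

Throughout this section let

$$n=\lfloor m/2\rfloor,\quad d=\lceil\sqrt{\log\alpha}\,\rceil,\quad H=\binom{2d}{d},\quad t=2dH,\quad \beta=(32\alpha tH^2)^{-1/d},$$
$$p=\beta/t,\qquad\kappa=\lceil6\beta^{d+1}n\rceil,\qquad N=\lceil2^{\kappa/(t+1)}\rceil-2 .$$

From $2^d\le H\le4^d$ and $\alpha^{1/d}\le2^d$ we get $\beta\le1/4$ and $\beta^{d+1}/(t+1)\ge2^{-O(d)}/\alpha$. Thus $N\ge\Lambda_1$ if $C$ is large enough. We may assume $N\ge1$. Then $\kappa>t+1\ge5$, and therefore

$$\kappa\le8\beta^{d+1}n=\frac{pn}{4\alpha H^2}.\tag{4}$$

**Property 3.1** *There are sets $Z_1,\dots,Z_N\subseteq[n]$ such that, for every $J\subseteq[N]$ with $|J|\le t$:*

*(a) at most $\kappa$ points belong to more than $d$ of the sets $Z_i$, $i\in J$;*

*(b) $|Z_j\setminus\bigcup_{i\in J}Z_i|\ge\alpha\kappa H^2$ for every $j\notin J$.*

**Proof.** Put each point in each set independently with probability $p$. The number of points in (a) is binomial with mean at most $(tp)^{d+1}n\le\kappa/6$, so (a) fails with probability at most $2^{-\kappa}$.

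The cardinality in (b) is binomial with mean at least $pn(1-tp)\ge pn/2$. By (4), it is below $\alpha\kappa H^2\le pn/4$ with probability at most $e^{-pn/16}\le2^{-\kappa}$. There are at most $(N+1)^{t+1}<2^\kappa$ events in all. □

Let $V=\bigwedge^d\mathbb R^{2d}$, a space of dimension $H$. The product $V\times V\to\bigwedge^{2d}\mathbb R^{2d}\cong\mathbb R$ is a non-degenerate bilinear form, either symmetric or antisymmetric. We write $U^\perp$ for the orthogonal space of a subspace $U$.

Choose $v_1,\dots,v_N\in\mathbb R^{2d}$ whose coordinates are algebraically independent over $\mathbb Q$. For $I\subseteq[N]$ with $|I|\le d$ put

$$v_I=\bigwedge_{i\in I}v_i,\qquad W_I=v_I\wedge{\textstyle\bigwedge^{d-|I|}}\mathbb R^{2d}\subseteq V .$$

Then $W_\emptyset=V$, and $I\subseteq I'$ implies $W_{I'}\subseteq W_I$. Moreover $W_{\{i\}}\subseteq W_{\{i\}}^\perp$, because $v_i\wedge v_i=0$.

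**Definition 3.1** *Fix $\Gamma\subseteq[N]$. For a subspace $U\subseteq V$ let*

$$\mathcal I(U)=\{I\subseteq\Gamma:\ |I|\le d,\ W_I\subseteq U\},\qquad Z(U)=\bigcup_{I\in\mathcal I(U)}\ \bigcap_{i\in I}Z_i ,$$

*where the empty intersection is $[n]$.*

The set $Z(U)$ increases with $U$, and $Z(V)=[n]$. The next property says that, however large $N$ is, each subspace depends on few indices.

**Property 3.2** *For every subspace $U$ there is $J(U)\subseteq\Gamma$, with $|J(U)|\le dH$, such that $I\in\mathcal I(U)$ implies $I\cap J(U)\in\mathcal I(U)$.*

**Proof.** The space $U_0=\sum_{I\in\mathcal I(U)}W_I$ is already the sum of at most $H$ of its terms. Let $J=J(U)$ be the union of their index sets, and let $\mathbb K$ be the field generated by the coordinates of the $v_i$, $i\in J$. Since $U_0$ is spanned by vectors with coordinates in $\mathbb K$, it is the common kernel of some linear forms with coefficients in $\mathbb K$. Let $f$ be one of them.

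Take $I\in\mathcal I(U)$, and let $w$ be any product of $d-|I|$ unit vectors. Then

$$f(v_{I\cap J}\wedge v_{I\setminus J}\wedge w)=0 .$$

The left side is a polynomial over $\mathbb K$ in the coordinates of the $v_i$, $i\in I\setminus J$. These are algebraically independent over $\mathbb K$, so the polynomial is identically zero. Substituting unit vectors for these $v_i$ shows that $f$ vanishes on $W_{I\cap J}$. Hence $W_{I\cap J}\subseteq U_0\subseteq U$. □

**Property 3.3** *For all subspaces $U,U'$:*

*(a) at most $\kappa$ points of $Z(U)\cap Z(U')$ lie outside $Z(U\cap U')$;*

*(b) if $U\ne V$ and $j\notin\Gamma$, then $|Z_j\setminus Z(U)|\ge\alpha\kappa H^2$.*

**Proof.** Take a point of $Z(U)\cap Z(U')$. By Property 3.2 it belongs to every $Z_i$ with $i\in I\cup I'$, for some $I\in\mathcal I(U)$ contained in $J(U)$ and some $I'\in\mathcal I(U')$ contained in $J(U')$. If $|I\cup I'|\le d$, then $W_{I\cup I'}\subseteq U\cap U'$ and the point lies in $Z(U\cap U')$. Otherwise it is one of the points counted in Property 3.1(a) for $J=J(U)\cup J(U')$. This proves (a).

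If $U\ne V$, then $\emptyset\notin\mathcal I(U)$. By Property 3.2 every member of $\mathcal I(U)$ meets $J(U)$, so $Z(U)\subseteq\bigcup_{i\in J(U)}Z_i$. Property 3.1(b) gives (b). □

### 3.2 Proof of Theorem 3.1

**Proof.** Let $B$ and $E\setminus B$ be two copies of $[n]$; if $m$ is odd, add a loop at the end. Identify $S\subseteq E$ with the pair $X=B\setminus S$, $Y=S\setminus B$ of subsets of $[n]$. With $q(U)=\dim U\cdot\dim U^\perp$, define

$$\Phi(S,U)=\kappa\,q(U)+|X\setminus Z(U^\perp)|+|Y\setminus Z(U)|,$$
$$h(S)=\min_U\Phi(S,U),\qquad r(S)=|S\cap B|+h(S).\tag{5}$$

**Claim 3.1** *The function $r$ is the rank function of a matroid, and $B$ is a base.*

**Proof.** The choices $U=0$ and $U=V$ give $0\le h(S)\le\min\{|X|,|Y|\}$. Hence $r(\emptyset)=0$ and $r(B)=r(E)=n$. Adding to $S$ an element outside $B$ raises $h$ by 0 or 1, and adding an element of $B$ lowers it by 0 or 1. In both cases $r$ rises by 0 or 1. It remains to show that $h$ is submodular, for which it suffices to prove

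$$\Phi(S\cup S',U+U')+\Phi(S\cap S',U\cap U')\le\Phi(S,U)+\Phi(S',U').\tag{6}$$

For arbitrary sets we have

$$|(Y\cup Y')\setminus(Z\cup Z')|+|(Y\cap Y')\setminus(Z\cap Z')|\le|Y\setminus Z|+|Y'\setminus Z'| .$$

Apply this with $Z=Z(U)$ and $Z'=Z(U')$. We have $Z(U+U')\supseteq Z\cup Z'$, and $Z(U\cap U')$ misses at most $\kappa$ points of $Z\cap Z'$ by Property 3.3(a). So the $Y$-terms on the left of (6) exceed those on the right by at most $\kappa$.

The same holds for the $X$-terms. Indeed $S\cup S'$ corresponds to $X\cap X'$ and $(U+U')^\perp=U^\perp\cap U'^\perp$, while $S\cap S'$ corresponds to $X\cup X'$ and $(U\cap U')^\perp=U^\perp+U'^\perp$.

If $U$ and $U'$ are nested, no point is missed and the $q$-terms on the two sides coincide. Otherwise $a=\dim U-\dim(U\cap U')$ and $a'=\dim U'-\dim(U\cap U')$ are both positive, and

$$q(U)+q(U')-q(U+U')-q(U\cap U')=2aa'\ge2 .$$

This pays for the excess of at most $2\kappa$, and (6) follows. □

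Let $S_j$ be the set with $X=Y=Z_j$, and put $\tau=\kappa H^2/4$. If $j\in\Gamma$, take $U=W_{\{j\}}$. Both $U$ and $U^\perp$ contain $W_{\{j\}}$, so both $Z(U)$ and $Z(U^\perp)$ contain $Z_j$. Hence $h(S_j)\le\kappa q(U)\le\tau$.

If $j\notin\Gamma$, observe that for every $U$ at least one of $U,U^\perp$ differs from $V$. Property 3.3(b) gives $h(S_j)\ge\alpha\kappa H^2>\alpha\tau$. □

**Example**

When $d=1$, the space $V$ is a plane and $W_{\{i\}}$ is the line through $v_i$. Formula (5) becomes

$$h(S)=\min\Big\{|X|,\ |Y|,\ \kappa+\min_{i\in\Gamma}\big(|X\setminus Z_i|+|Y\setminus Z_i|\big)\Big\}.$$

Here the $Z_i$ must have small pairwise intersections, which limits their size to about $\sqrt{\kappa n}$. For general $d$, only the intersections of $d+1$ sets have to be small. This is what allows the sets to be almost linear in size.

## 4 The optimal value

### 4.1 One base-matroid at a time

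We prove the two bounds on $N_2$.

**Proof of the upper bound.** For $\alpha<4$ take all bases. Otherwise let $u=\lfloor\alpha/4\rfloor$ and $K=4m/u^2$. Given an order of $E$, let $S_j$ be its longest prefix of rank at most $2^j$, for $0\le j\le\lceil\log m\rceil$. Say that a base $A$ *serves* the order if $x(S_j)\le2u2^j$ for all $j$ and all $x\in P_A$.

In that case $x(S)\le4u\,r(S)$ for every prefix $S$. By Property 2.1, $z_A(c)\le\alpha z(c)$ whenever $c$ is non-increasing along the order. It is therefore enough to serve all orders.

Group the orders by the sequence of the first $\min\{n,\lfloor K\rfloor\}$ elements chosen by the greedy algorithm. There are at most $m^K$ groups. From the orders of one group that are not yet served, draw $u$ uniformly and independently. Let $\theta_j$ be the closure of the union of their prefixes $S_j$. These sets form a chain and $r(\theta_j)\le u2^j$. Let $A$ saturate them all.

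Now draw one more order in the same way. If $2^j\le K$, its prefix $S_j$ is contained in $\theta_j$. For any $j$, writing $p_e=\Pr[e\in S_j]$,

$$\mathbb E\,|S_j\setminus\theta_j|\le\sum_ep_e(1-p_e)^u\le m/u .$$

By Markov's inequality, the probability that $|S_j\setminus\theta_j|>u2^j$ for some $j$ is at most $\sum_{2^j>K}m/(u^22^j)\le1/2$. On $P_A$ we have $x(S_j)\le r(\theta_j)+|S_j\setminus\theta_j|$. So some base serves half of the remaining orders, and $1+\log m!$ bases suffice for each group. □

**Proof of the lower bound.** Let $b=\lfloor\alpha\rfloor+1$ and $k=\lfloor m/(32b^2)\rfloor$; we may assume $k\ge1$. Form $16bk$ disjoint blocks of $2b$ elements, and let the other elements be loops. Define the rank of a set as the number of blocks it meets, truncated at $bk$. Let $S$ be the union of $k$ random blocks, so that $z(\chi_S)=k$.

A base $A$ meets one sixteenth of the blocks. The fundamental circuit of an element in any other block contains all of $A$. If $A$ misses at least $k/2$ blocks of $S$, then $S$ contains $bk$ such elements. They are independent in $M_A$, so $z_A(\chi_S)\ge bk>\alpha k$. The probability that $A$ meets more than $k/2$ blocks of $S$ is at most $2^k16^{-k/2}=2^{-k}$. Hence (2) requires at least $2^k$ bases. □

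### 4.2 Intersecting base-matroids

We say that $x$ *violates* a closed set $\theta$ if $x(\theta)>r(\theta)$. The upper bound on $N_3$ rests on the following theorem.

**Theorem 4.1** *Let $a\ge2^{42}$ and $k\ge m/a^3$ be positive integers, and let $s=ak$. Let $\mathcal X\subseteq[0,1]^E$ be a non-empty finite set of vectors with $x(E)=s$ and $r(\operatorname{supp}x)\le k$. Then some closed set is violated by a fraction at least $m^{-O(1+m/a^3)}$ of $\mathcal X$.*

The proof first passes to a distribution whose mean changes little under further conditioning, in the spirit of [10]. It then shows that two random supports meet in a set of large rank, by a moment count related to the sifting argument of Kelley and Meka [8]. As a result, a few supports span most of the others.

**Proof.** Note that $m\ge s\ge a$. Put

$$\delta=2^{-13},\qquad\mu_0=\frac{s^2}{4m},\qquad\eta=2^{-23}\,\frac{\mu_0s}{k^2}=2^{-25}\,\frac{a^3k}{m}\ge2^{-25},\qquad\varepsilon=m^{-8k/\eta-6}.$$

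Since $k/\eta=2^{25}m/a^3$, it suffices to derive a contradiction from the assumption that every closed set is violated by less than a fraction $\varepsilon$ of $\mathcal X$.

For a vector $p$ we write $\|p\|_Z^2=\sum_{e\in Z}p_e^2$. For a distribution $\nu$ on $\mathcal X$ and a function $f:\mathcal X\to[0,1]$, we write $p^f=\mathbb E_\nu[f(x)x]/\mathbb E_\nu f$.

**Claim 4.1** *There is a distribution $\nu$ on $\mathcal X$, with $\nu(x)\le m^{6k/\eta}/|\mathcal X|$ for all $x$, whose mean $p$ satisfies $\|p\|^2\le2k$ and has the following property. If $1\le\ell\le2+k/\eta$ and $\mathbb E_\nu f\ge m^{-2\ell}$, then $\|p^f-p\|^2\le\eta\ell$.*

**Proof.** Call $w:\mathcal X\to[0,1]$ *admissible* if its average $\bar w$ is at least $\varepsilon m$. Let $p_w$ be the mean of the distribution proportional to $w$, and draw $x,x'$ independently from that distribution. If $w$ is admissible, $x$ violates $\sigma(\operatorname{supp}x')$ with probability at most $1/m$. When it does not, $\langle x,x'\rangle\le k$. Hence $\|p_w\|^2=\mathbb E\langle x,x'\rangle\le k+1\le2k$.

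Let $\lambda=\eta/(3\ln m)$ and choose an admissible $w$ maximizing $\|p_w\|^2+\lambda\ln\bar w$. Let $\nu$ be proportional to $w$. Comparison with $w\equiv1$ gives $\bar w\ge e^{-2k/\lambda}=m^{-6k/\eta}$, and so the bound on $\nu(x)$.

Given $f$, put $\xi=\mathbb E_\nu f/2\le1/2$, $w'=wf/2$ and $w''=w-w'$. Their averages are $\xi\bar w$ and $(1-\xi)\bar w$, so both are admissible by the choice of $\varepsilon$. Moreover $p_{w'}=p^f$ and $p=\xi p_{w'}+(1-\xi)p_{w''}$. The maximality of $w$ gives

$$\xi\|p^f-p\|^2\le\xi\|p_{w'}\|^2+(1-\xi)\|p_{w''}\|^2-\|p\|^2\le\lambda\Big(\xi\ln\frac1\xi+(1-\xi)\ln\frac1{1-\xi}\Big)\le\lambda\xi\ln\frac e\xi .$$

Finally, $\lambda\ln(e/\xi)\le\lambda\ln(2em^{2\ell})\le\eta\ell$. □

From now on $x,x'$ are drawn independently from $\nu$, and $D=\operatorname{supp}x\cap\operatorname{supp}x'$. We write $r(T\mid\theta)=r(T\cup\theta)-r(\theta)$.

**Claim 4.2** *Let $\theta$ be a closed set, let $W=E\setminus\theta$, and suppose that $\mu=\|p\|_W^2\ge\mu_0$. Then at least one of the following holds:*

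*(a) some $T$ with $|T|\le\mu/\eta$ satisfies $\|p\|^2_{\sigma(\theta\cup T)\setminus\theta}\ge\delta\mu$;*

*(b) $\mathbb E\,r(D\mid\theta)\ge2^{-20}\mu/\eta$.*

**Proof.** Let $X=\sum_{e\in W}x_ex'_e$, so that $\mathbb EX=\mu\ge2/m$. For a sequence $y$ of elements of $W$, put $\pi(y)=\mathbb E\prod_ix_{y_i}$. Then

$$\mathbb EX^\ell=\sum_{y\in W^\ell}\pi(y)^2 .$$

For a given integer $\ell$ with $1\le\ell\le2+k/\eta$, call a sequence *heavy* if $\pi(y)\ge m^{-2\ell}$. Prefixes of heavy sequences are heavy, and the sequences of length $\ell$ that are not heavy contribute at most $m^{-3\ell}$ to the sum. If $y$ is heavy and $Z\subseteq W$, Claim 4.1 with $f=\prod_ix_{y_i}$ gives

$$\sum_{e\in Z}\pi(y,e)^2=\pi(y)^2\|p^f\|_Z^2\le2\pi(y)^2\big(\|p\|_Z^2+\eta\ell\big).\tag{7}$$

For $\ell=2$ we obtain $\mathbb EX^2\le2\mu(\mu+2\eta)+m^{-6}\le4\mu(\mu+\eta)$. By the Paley–Zygmund inequality,

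$$\Pr[X\ge\mu/2]\ge\frac{\mu}{16(\mu+\eta)}.\tag{8}$$

Suppose first that $\mu<2\eta/\delta$. Since $X>0$ implies $r(D\mid\theta)\ge1$, (8) gives $\mathbb E\,r(D\mid\theta)\ge\delta\mu/(48\eta)$. So (b) holds.

Suppose now that $\mu\ge2\eta/\delta$ and that (a) fails. Put $g=\lfloor\delta\mu/(2\eta)\rfloor\ge1$ and $\ell=2g$, so that $\eta\ell\le\delta\mu$ and $\ell\le k/\eta$. For a heavy $y$ of length less than $\ell$, the right side of (7) is at most $4\mu\,\pi(y)^2$ when $Z=W$. It is at most $4\delta\mu\,\pi(y)^2$ when $Z=\sigma(\theta\cup y)\setminus\theta$.

Call $y\in W^\ell$ *poor* if $r(y\mid\theta)\le g$. At least $g$ entries of a poor sequence are spanned by $\theta$ and the earlier entries. The positions of $g$ such entries can be chosen in at most $4^g$ ways. Summing over one entry at a time,

$$\sum_{y\text{ poor}}\pi(y)^2\le4^g(4\mu)^g(4\delta\mu)^g+m^{-3\ell}=(64\delta)^g\mu^\ell+m^{-3\ell}.$$

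When $r(D\mid\theta)\le g$, only poor sequences contribute to the expansion of $X^\ell$. Dividing by $(\mu/2)^\ell$, we get

$$\Pr[X\ge\mu/2\text{ and }r(D\mid\theta)\le g]\le(256\delta)^g+m^{-2\ell}\le\tfrac1{32}+m^{-4}.$$

The right side of (8) is now at least $1/17$. So with probability at least $1/48$ we have $r(D\mid\theta)\ge g+1\ge\delta\mu/(2\eta)$, which gives (b). □

Start from $\theta=\sigma(\emptyset)$ and repeat the following step as long as $\mu\ge\mu_0$. In case (a), replace $\theta$ by $\sigma(\theta\cup T)$. In case (b), fix an $x'$ for which the conditional expectation of $r(D\mid\theta)$ is at least $2^{-20}\mu_0/\eta$, and replace $\theta$ by $\sigma(\theta\cup\operatorname{supp}x')$. Each step enlarges $\theta$, so the process stops.

A step of type (a) adds at most $\mu/\eta$ to the rank and lowers $\mu$ by at least $\delta\mu$. Initially $\mu\le2k$, so these steps add at most $2k/(\delta\eta)\le2^{39}k\le s/8$ in all.

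For the other steps consider $\Psi=\mathbb E\,r(\operatorname{supp}x\mid\theta)$, which lies in $[0,k]$ and never increases. By submodularity,

$$r(\operatorname{supp}x\mid\theta\cup\operatorname{supp}x')\le r(\operatorname{supp}x\mid\theta)-r(D\mid\theta).$$

So a step of type (b) lowers $\Psi$ by at least $2^{-20}\mu_0/\eta$, while it adds at most $k$ to the rank. These steps add at most $2^{20}k^2\eta/\mu_0=s/8$ in all.

At the end $r(\theta)\le s/4$, whereas $\mathbb E\,x(E\setminus\theta)\le\sqrt{m\mu}<s/2$. Therefore $x$ violates $\theta$ with $\nu$-probability at least $1/3$. By Claim 4.1, the violating vectors form a fraction at least $m^{-6k/\eta}/3>\varepsilon$ of $\mathcal X$. This is the desired contradiction. □

**Proof of the upper bound on $N_3$.** Let $a=\lfloor\alpha\rfloor-1$. If $a<2^{42}$, take all bases. Otherwise we build a family $\mathcal C$ of closed sets, starting with the at most $(m+1)^{m/a^3}$ closed sets of rank at most $m/a^3$.

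For each integer $k$ with $m/a^3<k\le m$, let $\mathcal X_k$ be the set of vectors in $\{0,1/m,\dots,1\}^E$ with sum $ak$ and support of rank at most $k$. It has at most $(m+1)^m$ members. Apply Theorem 4.1 repeatedly to those that violate no member of $\mathcal C$, adding the resulting closed set each time. After $m^{O(1+m/a^3)}$ steps none is left. Let $\mathcal L$ contain one saturating base for each member of $\mathcal C$.

Suppose that $x\in Q_{\mathcal L}$ and $x(S)>\alpha k$, where $k=r(S)$. Then $k>m/a^3$, since otherwise $\sigma(S)\in\mathcal C$. Set $x$ to zero outside $S$ and round it down to multiples of $1/m$. The rounding loses at most 1, so by decreasing the vector further we obtain a member of $\mathcal X_k$. It violates no set of $\mathcal C$, which is impossible. Hence $x(S)\le\alpha r(S)$ for all $S$, and Property 2.1 gives (3). □

### 4.3 A matching family

The matroids below are those of Balcan and Harvey [2]. We choose the parameters differently, so as to cover every $\alpha$.

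**Theorem 4.2** *For $m\ge2$ and $\alpha\ge2$ there is an $\alpha$-separated family for $r$ of size at least $\Lambda_3$.*

**Proof.** Put

$$t=\lfloor2\alpha\rfloor+1,\qquad k=2\lfloor m/(48t^3)\rfloor,\qquad R=kt/2,\qquad s=R+k .$$

If $k=0$, then $\Lambda_3\le0$ for large $C$. Otherwise let $N=2^{k/2-1}$, which is at least $\Lambda_3$ for large $C$.

Let each of $S_1,\dots,S_N$ consist of $s$ independent uniform draws from $E$, and write $S_J=\bigcup_{j\in J}S_j$. For $|J|=l\le2t$, the number $sl-|S_J|$ of repeated draws is dominated by a binomial variable of mean $s^2l^2/m\le kl/12$. It reaches $kl/2$ with probability at most $2^{-kl/2}$. Since $\sum_{l=1}^{2t}N^l2^{-kl/2}<1$, we can fix the sets so that

$$\Phi(S,J):=|S\cup S_J|-R|J|\ \ge\ k|J|/2\qquad\text{for all }S\text{ and all }|J|\le2t.\tag{9}$$

For $\Gamma\subseteq[N]$, let $r(S)$ be the minimum of $R$ and of the numbers $\Phi(S,J)$ with $J\subseteq\Gamma$ and $|J|\le t$. Then $r(\emptyset)=0$, and adding an element raises $r$ by 0 or 1.

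The submodular inequality for $S,S'$ follows from monotonicity if $r(S)=R$ or $r(S')=R$. Otherwise take minimizers $J,J'$ and use

$$\Phi(S\cup S',J\cup J')+\Phi(S\cap S',J\cap J')\le\Phi(S,J)+\Phi(S',J').$$

The second term on the left is at least $r(S\cap S')$. The first is at least $r(S\cup S')$, because by (9) it is at least $R$ when $|J\cup J'|>t$. So $r$ is the rank function of a matroid.

If $j\in\Gamma$, then $r(S_j)\le\Phi(S_j,\{j\})\le k$. If $j\notin\Gamma$, then $\Phi(S_j,J)=\Phi(\emptyset,J\cup\{j\})+R\ge R$ for every allowed $J$, so $r(S_j)=R>\alpha k$. Take $\tau=k$. □

## 5 Encodings and Linear Programming formulations

It remains to deduce Theorem 2.2, together with the lower bounds on $N_1$ and $N_3$. The argument is a count, as in [2, 12]. For real coefficients we use Warren's theorem [13], following Goldberg and Jerrum [7]: $\ell\geq 1$ real polynomials of degree at most $\Delta\geq 1$ in $w$ variables take at most $(8e\Delta\ell)^w$ sign patterns in $\{-,0,+\}^\ell$.

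**Proof of Theorem 2.2.** Take the separated family of Theorem 3.1 if $i=1$, and that of Theorem 4.2 if $i=3$. Let $N\ge\Lambda_i$ be its size. Put $\tau_j=|S_j\cap B|+\alpha\tau$ in the first case and $\tau_j=\alpha\tau$ in the second. Then

$$\tilde z(\chi_{S_j})\le\tau_j\quad\text{if and only if}\quad j\in\Gamma .$$

The $2^N$ matroids therefore have distinct encodings, and one of these has at least $N$ bits. A base together with its fundamental circuits takes $m^2$ bits and determines its base-matroid. This gives the lower bounds on $N_1$ and $N_3$.

Now suppose that all the matroids have formulations with $u$ inequalities. Only the column space of $G'$ matters, so we may assume that $G'$ has $u$ columns. By linear programming duality, $j\in\Gamma$ if and only if the system

$$\lambda G=\chi_{S_j},\qquad\lambda G'=0,\qquad\lambda g+\lambda_0=\tau_j,\qquad\lambda\ge0,\quad\lambda_0\ge0$$

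has a solution. Its augmented matrix has at most $v=u+m+2$ rows and at most $v$ columns. A solvable system has a basic solution, so by Cramer's rule solvability is determined by the signs of the at most $4^v$ square minors.

These minors are polynomials of degree at most $v$ in the at most $v^2$ entries of $G,G',g$. Different sets $\Gamma$ must give different sign patterns. Hence $2^N\le(8evN4^v)^{v^2}$, which implies $N=O(v^3)$. □

## 6 Conclusions

We have found the number of base-matroids needed to approximate a matroid, for every factor $\alpha\ge2$. It is governed by $m/\alpha$ for the regret of a target base, by $m/\alpha^2$ for the optimal value with one base-matroid at a time, and by $m/\alpha^3$ for the optimal value with their intersection. In the first and third cases no other kind of description is substantially smaller. For inverse optimization this means that the single matroid $M_B$ of [4] is, in the worst case, within a factor $2^{O(\sqrt{\log m})}$ of the best estimator of the regret that has polynomial size.

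The bounds do not match exactly. In the exponent there remains a factor $2^{O(\sqrt{\log\alpha})}$ for $N_1$, and a factor $O(\log m)$ for $N_2$ and $N_3$. The lists of Section 4 are shown to exist, and we give no efficient algorithm to find them.

Finally, the separated families are not explicit and say nothing about representable matroids. Such matroids have short encodings, but they may still need many base-matroids. We leave open how many are needed for their regret.
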